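\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\sX}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\gI}{\mathcal{I}}
\newcommand{\oD}{\overline{D}}
\newcommand{\hs}{\widehat{s}}
\newcommand{\hq}{\widehat{q}}

\title{One Jump per Step Is Enough: Elementary Error Analysis\\
of $\tau$-Leaping for Discrete Diffusion Models}
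\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\tau$-leaping scheme is a standard sampler for discrete diffusion models, and Ren, Chen, Rotskoff and Ying bounded its error in KL divergence for general symmetric rate matrices. However, their proof and its successors compare two processes in continuous time and must follow the score along random trajectories. In this work, we prove their theorem from the master equation and the log-sum inequality. Integrating the probability flux over one step gives a Markov kernel that jumps at most once and still carries each marginal exactly to the next. An entrywise comparison of this kernel with $\tau$-leaping yields the error bound, with explicit constants and no exceptional event. A second choice of kernel shows that, on fine grids, no regularity of the score is needed.
\end{abstract}

\section{Introduction}

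Discrete diffusion models generate categorical data by reversing a Markov chain that turns data into noise \citep{austin2021,campbell2022,lou2024}. The reversal is often simulated by $\tau$-leaping \citep{gillespie2001}, which freezes the learned rates during each step. The main theorem of \citet[Theorem 4.7]{ren2025} states that the output law $\hq$ of this sampler satisfies
\begin{equation}
\KL(p_\delta\|\hq)\lesssim e^{-\rho T}\log|\sX|+\epsilon+\oD^2\kappa T.
\label{eq:goal}
\end{equation}
Here $\sX$ is the state space, $p_\delta$ is the data law after noising for time $\delta$, $T$ is the time horizon, $\rho$ is a modified log-Sobolev constant, $\epsilon$ is the score error, $\oD$ bounds the forward jump rate, and $\kappa$ controls the step size.

The original proof constructs Poisson random measures with evolving intensity, proves a change of measure theorem and an It\^o formula for them, and couples the sampler with an auxiliary chain. These tools serve to compare the sampler with the true backward process, whose rates change within a step, both with time and after every jump. But \eqref{eq:goal} concerns only a marginal, so we may compare the sampler with \emph{any} chain that has the right marginals on the time grid. In this work, we write down such a chain that jumps at most once per step. After that, the only facts we need about $\tau$-leaping are the probabilities that a Poisson variable equals zero or one.

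\subsection{Contributions}

\begin{itemize}[leftmargin=1em,itemsep=0pt,topsep=0pt]
\item We give a short, self-contained proof of \eqref{eq:goal} and of the resulting step count, including the case without early stopping (Theorem~\ref{thm:main}). It rests on one scalar computation (Lemma~\ref{lem:cost}) and one integration of the master equation (Proposition~\ref{prop:flux}). It uses no path measure, martingale, or derivative of the score.
\item Our bound holds for the output law of the algorithm itself, under every rule for resolving multiple jumps in a step.
\item As a complement, which the main proof does not use, we remove the boundedness and continuity assumptions on the true and learned scores for fine grids (Theorem~\ref{thm:free}).
\end{itemize}

\subsection{Related Works}

\paragraph{Theory of $\tau$-Leaping.}
\citet{campbell2022} obtained a total variation bound by comparing transition kernels, and \citet{ren2025} obtained the first KL bound. The closest earlier simplification is due to \citet{liang2025}, who replace the change of measure by a differential inequality. Their $\tau$-leaping theorem treats uniform noising on $[S]^d$, with a learned score bounded above and below. \citet{conforti2025} and \citet{dmitriev2026} use monotonicity and martingale properties of the score to handle unbounded score estimates. For particular product dynamics they reach step counts nearly linear in $d$, which are sharper than \eqref{eq:goal} and which we do not recover. These KL analyses all pass through a time integral of the mismatch between two sets of rates, and then control how the true rates evolve along the backward process. Our proof has neither stage. Related results include the total variation bounds of \citet{wan2026}, who point out that multiple jumps can make the KL divergence between path measures infinite, and the analysis of a time-dependent variant of the sampler by \citet{kumar2026}. See \citet{lu2026} for an exposition.

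\paragraph{Origins of the Tools.}
Splitting a KL divergence over time steps by the chain rule is standard, and is also the first step of \citet{liang2025} and \citet{dmitriev2026}. The first half of Lemma~\ref{lem:cost} is a multivariate form of the bound $\KL(\mathrm{Bernoulli}(a)\|\mathrm{Poisson}(a))\le a^2$ used by \citet{khj2005}. Its second half plays the role of the Bregman law of cosines in \citet{dmitriev2026}. Integrating a flux over a time step is the usual starting point of finite volume methods, although we know of no earlier use of the resulting kernel in the analysis of $\tau$-leaping. The truncation estimate is the classical one \citep{bobkov2006}, as in \citet{ren2025}. Theorem~\ref{thm:free} uses uniformization, which \citet{chen2024} applied to discrete diffusion as a sampler.

\section{Preliminaries}

This section fixes the notation and recalls the one inequality that we quote.

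\subsection{Discrete Diffusion Models}

Let $\sX$ be a finite set with at least two elements and let $\pi$ be its uniform distribution. Let $Q$ be a symmetric irreducible rate matrix on $\sX$. We write $x\sim y$ if $x\ne y$ and $Q(x,y)>0$, and fix $\oD$ such that
\[
\sum_{y\sim x}Q(x,y)=-Q(x,x)\le\oD\qquad\text{for all }x\in\sX.
\]
Starting from the data law $p_0$, the forward marginals solve the master equation
\begin{equation}
\partial_t p_t(x)=\sum_{y\sim x}Q(x,y)\bigl(p_t(y)-p_t(x)\bigr),
\label{eq:master}
\end{equation}
and they are positive for $t>0$. The score and its largest value on an edge are
\[
s_t(x,y)=\frac{p_t(y)}{p_t(x)},\qquad S_t=\max_{x\sim y}s_t(x,y)\ge1.
\]
The backward process jumps from $x$ to $y$ at rate $Q(x,y)s_t(x,y)$. In practice $s_t$ is replaced by a positive estimate $\hs_t$, whose quality is measured by the score entropy \citep{lou2024}
\begin{equation}
\ell_t=\sum_x p_t(x)\sum_{y\sim x}Q(x,y)\,\Phi\bigl(s_t(x,y),\hs_t(x,y)\bigr),
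\qquad \Phi(u,v)=u\log\frac uv-u+v\ge0.
\label{eq:loss}
\end{equation}
Throughout, terms of the form $0\log(0/v)$ are zero.

\subsection{The Log-Sum Inequality}

A \emph{kernel} is a nonnegative matrix $R$ on $\sX$ with row sums at most one, and $(pR)(y)=\sum_xp(x)R(x,y)$. We use the notation $\KL(p\|q)=\sum_xp(x)\log(p(x)/q(x))$ also when the total masses are less than one. The log-sum inequality \citep[Theorem 2.7.1]{cover2006} states that $(\sum a_i)\log(\sum a_i/\sum b_i)\le\sum a_i\log(a_i/b_i)$ for nonnegative numbers $a_i,b_i$. Applying it to the sum over $x$ for each $y$ gives, for kernels $R$ and $K$,
\begin{equation}
\KL(pR\|qK)\le\sum_{x,y}p(x)R(x,y)\left(\log\frac{p(x)}{q(x)}+\log\frac{R(x,y)}{K(x,y)}\right).
\label{eq:chain}
\end{equation}

\section{Single-Jump Formulation of Discrete Diffusion Models}
\label{sec:single}

In this section, we study one backward step, from forward time $t$ to $t-h$, where $0<h\le t$. The proofs are in Appendix~\ref{app:single}.

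\subsection{Comparison of Kernels}

\begin{definition}[Leap Kernel]
\label{def:leap}
Put $b(x,y)=hQ(x,y)\hs_t(x,y)$ and $b(x)=\sum_{y\sim x}b(x,y)$. A kernel $K$ is a \emph{leap kernel} if
\[
K(x,x)\ge e^{-b(x)}\qquad\text{and}\qquad K(x,y)\ge b(x,y)e^{-b(x)}\quad\text{for }y\sim x.
\]
\end{definition}

We compare $K$ with a kernel that jumps at most once, using the true rates multiplied by a weight $r(y)$. The main theorem needs only the case $w=0$ of the following lemma.

\begin{lemma}[Cost of One Leap]
\label{lem:cost}
Let $K$ be a leap kernel. Let $R$ be a kernel with row sums $1-w(x)$ such that, for some $r:\sX\to[0,2]$,
\begin{equation}
R(x,y)=hQ(x,y)s_t(x,y)\,r(y)\qquad\text{for }y\ne x.
\label{eq:R}
\end{equation}
Then $\gC(R):=\sum_{x,y}p_t(x)R(x,y)\log\frac{R(x,y)}{K(x,y)}$ satisfies
\[
\gC(R)\le2h\ell_t+\E_{x\sim p_t}\Bigl[(1-R(x,x))^2+2h\oD\,(1-r(x))^2-w(x)\Bigr].
\]
\end{lemma}

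\subsection{Exact Transport of the Marginals}

The weight $r=1$ gives the Euler step with the true score, which maps $p_t$ to $p_{t-h}$ only approximately. Averaging the numerator of the score over the step makes it exact.

\begin{proposition}[Flux Kernel]
\label{prop:flux}
Suppose $h\oD S_t\le\beta\le1/2$. Define $R$ by \eqref{eq:R} with
\[
r=\frac{\bar p}{p_t},\qquad \bar p=\frac1h\int_{t-h}^tp_u\,\dif u,
\]
and choose its diagonal so that each row sums to one. Then $R$ is a kernel and $p_tR=p_{t-h}$. Moreover, for every leap kernel $K$ and every positive vector $q$,
\begin{equation}
\KL(p_{t-h}\|qK)\le\KL(p_t\|q)+2h\ell_t+6\beta\oD h.
\label{eq:step}
\end{equation}
\end{proposition}

Intuitively, $p_t(x)R(x,y)$ is the total mass that the backward process sends from $x$ to $y$ during the step. The new marginal depends only on these totals. It does not matter whether two edges are crossed by one particle or by two different particles.

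\section{Error Analysis of Discrete Diffusion Models}

We now describe the sampler, list the assumptions, and state the error bounds.

\subsection{Algorithm}
\label{sec:algorithm}

Fix a grid $T=t_0>t_1>\dots>t_N=\delta\ge0$ of forward times and put $h_n=t_n-t_{n+1}$. The backward times of \citet{ren2025} are $T-t_n$. We take $T\ge1$, as is implicit in that work. The $\tau$-leaping algorithm starts from $\hq_0=\pi$. At step $n$ and state $x$, it draws independent counts and updates
\[
Z_y\sim\mathrm{Poisson}\bigl(h_nQ(x,y)\hs_{t_n}(x,y)\bigr)\quad(y\sim x),
\qquad x\leftarrow x+\sum_{y\sim x}(y-x)Z_y.
\]
If all counts vanish, the state stays at $x$. If $Z_y=1$ and the other counts vanish, it moves to $y$. If the counts add up to two or more, the update needs a convention, such as group addition, clipping, or discarding the sample. We allow any convention.

The first two cases have exactly the probabilities in Definition~\ref{def:leap}. Hence the law after $n+1$ steps is $\hq_{n+1}=\hq_nK_n$, where $K_n$ is a leap kernel for $(t_n,h_n)$. Each $\hq_n$ is positive and has mass at most one.

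\subsection{Assumptions}
\label{sec:assumptions}

\begin{assumption}[Modified Log-Sobolev Inequality]
\label{ass:rate}
There is $\rho>0$ such that every positive probability vector $p$ satisfies
\[
\gI(p):=\sum_y p(y)\sum_{x\sim y}Q(x,y)\log\frac{p(y)}{p(x)}\ \ge\ \rho\,\KL(p\|\pi).
\]
\end{assumption}

This inequality, which forces irreducibility, and the bound $\oD$ are part of Assumption 4.3 of \citet{ren2025}. Symmetry of $Q$ is a standing hypothesis there.

\begin{assumption}[Score Bounds on Edges]
\label{ass:score}
There are $L\ge1$, $M>0$ and $\gamma\in[0,1]$ such that $S_t\le L(1\vee t^{-\gamma})$ for $0<t\le T$, and $\hs_{t_n}(x,y)\le M$ for $x\sim y$ and $n<N$.
\end{assumption}

This follows from Assumptions 4.4 and 4.5 of \citet{ren2025}, with the same $\gamma$. The former gives $M$ and the case $\gamma=1$. The latter requires, for a jump from $x$ to $x'$ and every $y$ with $Q(x,y)>0$, that
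\begin{equation}
\left|s_t(x',x)\frac{Q(x',y)}{Q(x,y)}-1\right|\lesssim1\vee t^{-\gamma}.
\label{eq:continuity}
\end{equation}
At $y=x'$ the left side is at least $s_t(x',x)$, because $-Q(x',x')\ge Q(x,x')$. One might prefer to weaken \eqref{eq:continuity} by excluding $y=x'$. Theorem~\ref{thm:free} covers that version as well, since it does not use \eqref{eq:continuity}.

\begin{assumption}[Score Accuracy]
\label{ass:accuracy}
$\sum_{n=0}^{N-1}h_n\ell_{t_n}\le\epsilon$.
\end{assumption}

This is Assumption 4.6 of \citet{ren2025} in the notation \eqref{eq:loss}.

\subsection{Error Analysis}
\label{sec:results}

\subsubsection{The Main Bound}

\begin{theorem}[Error Bound for $\tau$-Leaping]
\label{thm:main}
Suppose $h_n\le\kappa(1\wedge t_n^\gamma)$ for all $n<N$. Under Assumptions~\ref{ass:rate}--\ref{ass:accuracy},
\begin{equation}
\KL(p_\delta\|\hq_N)\le e^{-\rho T}\log|\sX|+2\epsilon+A\,\oD^2\kappa T,
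\label{eq:main}
\end{equation}
where $A=6L$ if $L\oD\kappa\le1/2$, and $A=2L(M+1+\log L)$ otherwise. In particular, for
\[
T=\frac{\log(\epsilon^{-1}\log|\sX|)}{\rho},\qquad
\kappa=\frac{\epsilon}{\oD^2T},\qquad
\delta=\begin{cases}0,&\gamma<1,\\ \Omega(e^{-\sqrt T}),&\gamma=1,\end{cases}
\]
the error is at most $(3+A)\epsilon$, and the grid can be chosen with
\[
N\le1+\gO(\kappa^{-1}T)=1+\gO\left(\frac{\oD^2\log^2(\epsilon^{-1}\log|\sX|)}{\epsilon\rho^2}\right).
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. The three terms of \eqref{eq:main} are the truncation, approximation, and discretization errors, and they come from summing \eqref{eq:step} over the grid.

\begin{remark}[Relation to the Original Statement]
Theorem~\ref{thm:main} gives Theorem 4.7 of \citet{ren2025}. The two statements read differently in three places.
\begin{itemize}[leftmargin=1em,itemsep=2pt,topsep=2pt]
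\item \textbf{Exceptional event.} The original bound is asserted with probability $1-\gO(\epsilon)$. This refers to the event that no step contains two jumps, whose failure probability is bounded by $\gO(\oD^2\kappa T)$ in their Proposition A.14. Our bound excludes no event, and it also implies the conditional version. Indeed, discard every sample with a multiple jump and let $m$ be the mass of $\hq_N$. Then $\KL(p_\delta\|\hq_N)=\KL(p_\delta\|\hq_N/m)+\log(1/m)$, so the conditional error and $1-m$ are both at most the right side of \eqref{eq:main}.
\item \textbf{Step sizes.} The original condition is printed as $h_n\le\kappa(1\vee t_{n+1}^{1+\gamma-\eta})$, for a parameter $\eta\in[\gamma,1]$, while its proof (Proposition C.5) uses steps $\kappa(1\wedge t^\eta)$. With the minimum, either exponent gives a special case of our condition. The maximum is a misprint. For example, take $\sX=\{0,1\}$, unit rates, $p_0=\pi$, $\hs=1$ and $h_n=\kappa(1\vee t_{n+1})$, with $\kappa T^2\le1$. If samples that leave $\sX$ are discarded, the error is $\sum_n(h_n-\log(1+h_n))$. For large $T$, both this error and the probability of a multiple jump have order $\kappa T^2$.
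\item \textbf{Step count.} The factor $\rho^2$ is printed in the numerator of the original statement. It is in the denominator in the original proof, as it is here.
\end{itemize}
\end{remark}

\subsubsection{Removing the Regularity of the Score}

Applying Lemma~\ref{lem:cost} to a different kernel dispenses with Assumption~\ref{ass:score}. The price is a prefactor that stays bounded on fine grids.

\begin{theorem}[Error Bound without Score Regularity]
\label{thm:free}
For any grid and any $\delta\ge0$, put
\[
\sigma_t=S_t\wedge\Bigl(1+\frac{2}{\oD t}\Bigr),\qquad
\Delta=\oD^2\sum_{n=0}^{N-1}\sigma_{t_n}h_n^2.
\]
Under Assumptions~\ref{ass:rate} and~\ref{ass:accuracy},
\begin{equation}
\KL(p_\delta\|\hq_N)\le e^{\Delta/2}\Bigl(e^{-\rho T}\log|\sX|+2\epsilon+2(1+\sqrt\Delta)\Delta\Bigr).
\label{eq:free}
\end{equation}
If $\sigma_t\le L(1\vee t^{-1})$ and $h_n\le\kappa(1\wedge t_n^\theta)$ for some $\theta\in(0,1]$, then $\Delta\le L\oD^2\kappa(T+\theta^{-1})$.
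\end{theorem}

The proof is in Appendix~\ref{app:free}. The condition on $\sigma_t$ follows from Assumption 4.4 of \citet{ren2025}, and it holds for every $p_0$ with $L=1+2/\oD$. Their exponent $\theta=1+\gamma-\eta$ satisfies $\theta^{-1}\lesssim T$, because they take $1-\eta\gtrsim T^{-1}$ when $\gamma<1$ and $\eta=1$ when $\gamma=1$. Thus \eqref{eq:goal} holds without \eqref{eq:continuity}, without $M$, and without early stopping whenever $\oD^2\kappa T=\gO(1)$. This is the whole range in which their estimate of the exceptional event is informative.

\section{Conclusion}

We have derived the KL error bound for $\tau$-leaping by replacing the backward process with a single-jump chain that has the same marginals. The argument applies to every symmetric rate matrix allowed by \citet{ren2025}, and to every sampler whose steps satisfy Definition~\ref{def:leap}. It gives the sampler no credit for making several correct jumps at once, so the nearly linear rates known for product dynamics are beyond its reach. It would be interesting to recover those rates from a reference kernel that jumps at most once in each coordinate.

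\appendix

\section{Proofs for the Single-Jump Formulation}
\label{app:single}

In this section, we prove the two statements of Section~\ref{sec:single}.

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Fix $x$ and write $a_y=R(x,y)$. The inequality $z\log z\le z(z-1)$ gives
\[
a_x\log a_x\le(1-a_x)^2-(1-a_x)=(1-a_x)^2-w(x)-\sum_{y\sim x}a_y.
\]
By Definition~\ref{def:leap} and $\sum_ya_y\le1$, it follows that
\begin{equation}
\begin{aligned}
\sum_ya_y\log\frac{a_y}{K(x,y)}
&\le b(x)+a_x\log a_x+\sum_{y\sim x}a_y\log\frac{a_y}{b(x,y)}\\
&\le(1-a_x)^2-w(x)+h\sum_{y\sim x}Q(x,y)\,\Phi\bigl(r(y)s_t(x,y),\hs_t(x,y)\bigr).
\end{aligned}
\label{eq:row}
\end{equation}
For $r\in[0,2]$ and $u,v>0$, expanding the definition of $\Phi$ gives
\[
\Phi(ru,v)+\Phi((2-r)u,v)=2\Phi(u,v)+u\bigl[r\log r+(2-r)\log(2-r)\bigr].
\]
Since $\Phi\ge0$ and $z\log z\le z(z-1)$, we obtain $\Phi(ru,v)\le2\Phi(u,v)+2u(1-r)^2$. Insert this in \eqref{eq:row} and average over $x\sim p_t$. The terms $2\Phi$ add up to $2h\ell_t$. As $p_t(x)s_t(x,y)=p_t(y)$, the terms $2u(1-r)^2$ add up to
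\[
2h\sum_yp_t(y)(1-r(y))^2\sum_{x\sim y}Q(x,y)\le2h\oD\,\E_{p_t}(1-r)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:flux}]
For $y\ne x$ we have $p_t(x)R(x,y)=hQ(x,y)\bar p(y)$. Subtracting the mass that leaves $x$, adding the mass that arrives, and using \eqref{eq:master}, we get
\[
(p_tR)(x)=p_t(x)-h\sum_{y\sim x}Q(x,y)\bigl(\bar p(y)-\bar p(x)\bigr)
=p_t(x)-\int_{t-h}^t\partial_up_u(x)\,\dif u=p_{t-h}(x).
\]

Let $\alpha(x)=\sum_{y\sim x}R(x,y)=1-R(x,x)$. The master equation also gives
\[
-\oD\,p_u(x)\le\partial_up_u(x)\le\sum_{y\sim x}Q(x,y)p_u(y).
\]
For $u\in[t-h,t]$, the left inequality yields $p_u\le e^{h\oD}p_t$. Hence $r\le e^\beta\le1+2\beta\le2$, and so $\alpha\le2h\oD S_t\le2\beta\le1$. Thus $R$ is a kernel. The right inequality yields $p_t(x)-p_u(x)\le\alpha(x)p_t(x)$, so $r\ge1-\alpha\ge1-2\beta$.

Finally, $\E_{p_t}\alpha=h\sum_y\bar p(y)\sum_{x\sim y}Q(x,y)\le h\oD$. Lemma~\ref{lem:cost} with $w=0$ now gives
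\[
\gC(R)\le2h\ell_t+2\beta\cdot h\oD+2h\oD\cdot(2\beta)^2\le2h\ell_t+6\beta\oD h,
\]
and \eqref{eq:chain} reads $\KL(p_{t-h}\|qK)\le\KL(p_t\|q)+\gC(R)$.
\end{proof}

\section{Proofs of the Error Bounds}

In this section, we sum the one-step estimates to obtain the results of Section~\ref{sec:results}.

\subsection{Truncation Error}

By \eqref{eq:master}, $\frac{\dif}{\dif t}\KL(p_t\|\pi)=-\gI(p_t)$ for $t>0$. Assumption~\ref{ass:rate} therefore makes $e^{\rho t}\KL(p_t\|\pi)$ nonincreasing, so
\begin{equation}
\KL(p_T\|\pi)\le e^{-\rho T}\KL(p_0\|\pi)\le e^{-\rho T}\log|\sX|.
\label{eq:truncation}
\end{equation}

\subsection{Overall Error Bound}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\beta=L\oD\kappa$. Assumption~\ref{ass:score} and the step condition give $h_n\oD S_{t_n}\le\beta$. If $\beta\le1/2$, summing \eqref{eq:step} over the grid gives
\[
\KL(p_\delta\|\hq_N)\le\KL(p_T\|\pi)+2\epsilon+6L\oD^2\kappa T,
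\]
and \eqref{eq:main} follows from \eqref{eq:truncation}.

If $\beta>1/2$, it is enough to count the runs with no jump, which give $\hq_N\ge e^{-M\oD T}\pi$. Since $\gI(p_t)\le\oD\log S_t$ and $\int_0^T\log S_t\,\dif t\le T\log L+1$,
\[
\KL(p_\delta\|\hq_N)\le\KL(p_\delta\|\pi)+M\oD T\le\KL(p_T\|\pi)+(M+1+\log L)\oD T.
\]
In this case $\oD T<2L\oD^2\kappa T$, so \eqref{eq:main} follows again.

For the step count, take $t_{n+1}=\delta\vee\bigl(t_n-\kappa(1\wedge t_n^\gamma)\bigr)$. Every step except possibly the last contributes at least $\kappa$ to $\int_\delta^T(1\vee t^{-\gamma})\,\dif t$. This integral is at most $T+(1-\gamma)^{-1}$ if $\gamma<1$, and at most $T+\log(1\vee\delta^{-1})$ if $\gamma=1$. Both are $\gO(T)$ for the stated parameters. The first is so uniformly in $\gamma$ under the condition $1-\gamma\gtrsim T^{-1}$ imposed by \citet{ren2025}.
\end{proof}

\subsection{Error Bound without Score Regularity}
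\label{app:free}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Let $P=I+Q/\oD$, a symmetric stochastic matrix. Let $X_u$ start from $p_0$ and make a $P$-step at each tick of an independent Poisson clock of rate $\oD$. Then $X_u$ has law $e^{u\oD(P-I)}p_0=p_u$. Fix a step $(t,h)$, put $\lambda=h\oD$, and let $J$ count the ticks in $(t-h,t]$, so that
\begin{equation}
\P(X_{t-h}=y,\ J=k,\ X_t=x)=p_{t-h}(y)\,e^{-\lambda}\frac{\lambda^k}{k!}\,P^k(x,y).
\label{eq:joint}
\end{equation}

\emph{The kernel.} Set $R(x,y)=\P(X_{t-h}=y,\,J\le1\mid X_t=x)$. By \eqref{eq:joint}, it has the form \eqref{eq:R} with
\[
r(x)=\frac{e^{-\lambda}p_{t-h}(x)}{p_t(x)}=\P(J=0\mid X_t=x),\qquad w(x)=\P(J\ge2\mid X_t=x).
\]
Moreover, $r(x)\le R(x,x)\le1$ and $p_tR=c\,p_{t-h}$, where $c=e^{-\lambda}(1+\lambda)=1-\E_{p_t}w$. Let $K$ be a leap kernel and let $q$ be positive with mass at most one. Then \eqref{eq:chain} and Lemma~\ref{lem:cost} give
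\[
\begin{aligned}
c\,\KL(p_{t-h}\|qK)+c\log c\le{}&\KL(p_t\|q)+\E_{p_t}\Bigl[w\log\frac q{p_t}\Bigr]\\
&+2h\ell_t+(1+2\lambda)\E_{p_t}(1-r)^2-(1-c).
\end{aligned}
\]
We have $c\log c\ge-(1-c)$. Also, $\log z\le\sqrt z$ and the Cauchy--Schwarz inequality give $\E_{p_t}[w\log(q/p_t)]\le(\E_{p_t}w^2)^{1/2}$. Hence
\begin{equation}
c\,\KL(p_{t-h}\|qK)\le\KL(p_t\|q)+2h\ell_t+(1+2\lambda)\E_{p_t}(1-r)^2+(\E_{p_t}w^2)^{1/2}.
\label{eq:step2}
\end{equation}

\emph{Two moments.} Put $g_j=(P^jp_t)/p_t$. Multiplying \eqref{eq:joint} by $k$ or by $k(k-1)$, and summing over $y$ and $k$, gives
\begin{equation}
\E[J\mid X_t]=\lambda g_1(X_t),\qquad\E[J(J-1)\mid X_t]=\lambda^2g_2(X_t).
\label{eq:moments}
\end{equation}
Thus $0\le1-r\le\lambda g_1$ and $w\le\lambda^2g_2/2$. We claim that $\E_{p_t}g_j^2\le\sigma_t^j$ for $j=1,2$. First, $Pp_t\le S_tp_t$ gives $g_j\le S_t^j$, and $\E_{p_t}g_j=1$, so $\E_{p_t}g_j^2\le S_t^j$. Second, $g_j$ does not depend on $h$, so we may use \eqref{eq:moments} with $h=t$. Then $J$ is Poisson with mean $\mu=\oD t$, and Jensen's inequality gives
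\[
\E_{p_t}g_1^2\le\frac{\mu^2+\mu}{\mu^2}\le1+\frac2\mu,\qquad
\E_{p_t}g_2^2\le\frac{\mu^4+4\mu^3+2\mu^2}{\mu^4}\le\Bigl(1+\frac2\mu\Bigr)^2.
\]
This proves the claim. The last two terms of \eqref{eq:step2} therefore total at most $2(1+\lambda)\lambda^2\sigma_t$.

\emph{Summation.} Write $\lambda_n$ and $c_n$ for the values at step $n$. Since $\sigma_t\ge1$, we have $\sum_n\lambda_n^2\le\Delta$. Multiply \eqref{eq:step2} at step $n$ by $c_0\cdots c_{n-1}\le1$ and sum. The divergences telescope, leaving
\[
c_0\cdots c_{N-1}\,\KL(p_\delta\|\hq_N)\le\KL(p_T\|\pi)+2\epsilon+2(1+\sqrt\Delta)\Delta.
\]
As $c_n\ge e^{-\lambda_n^2/2}$, the product is at least $e^{-\Delta/2}$, and \eqref{eq:free} follows from \eqref{eq:truncation}.

For the last assertion, $\sigma_{t_n}h_n\le L\kappa(1\vee t_n^{\theta-1})$. The function $1\vee t^{\theta-1}$ is nonincreasing, so
\[
\Delta\le L\oD^2\kappa\int_0^T(1\vee t^{\theta-1})\,\dif t\le L\oD^2\kappa\,(T+\theta^{-1}).\qedhere
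\]
\end{proof}

\end{document}
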